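# Shortlisting Related Queries for Intrinsic Diversity: The Optimal Exponent with Subquadratically Many Similarity Evaluations Is 1/8

Claude

*Autonomous unpublished manuscript*

A search engine that diversifies results across the aspects of a task first cuts a large pool of related queries down to a shortlist. We determine the exponential rate at which this step loses value under the intrinsic-diversity objective of Raman, Bennett, and Collins-Thompson. That objective discounts each of $n$ results by $e^{-\gamma s}$, where $s$ is the largest cosine similarity between its aspect and an earlier one. Its published approximation factor is $e^{-\gamma}/2$.

For fixed $\gamma$, we select $n^{O(1)}$ of $N$ related queries using $n^{O(1)}N$ similarity evaluations. The best ranking of this shortlist retains an $\Omega(e^{-\gamma/8}(1+\gamma)^{-3/2})$ fraction of the optimum, and it can be found in $n^{O(n)}$ further steps. The exponent $1/8$ is optimal. For a suitable large constant $n$, any algorithm that sees the snippets only through their similarities needs $\Omega(N^2)$ evaluations to exceed $e^{-\gamma/8}+\varepsilon$. Under the randomized Gap Exponential Time Hypothesis, the same barrier holds for algorithms that read the snippets and run in time $f(n)$ times a polynomial. Both lower bounds rest on lifting an arbitrary graph to an induced subgraph of a Hamming graph with almost no increase in its independence ratio.

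## 1. INTRODUCTION

Many search tasks call for information on several aspects of one topic. Raman et al. [2014] serve such *intrinsically diverse* tasks with a ranking of pairs, each consisting of a document and a related query that names its aspect. Their objective rewards relevance and discounts a pair whose aspect resembles an earlier one. If $\gamma$ is the strength of the discount, their greedy algorithm, DynRR, has approximation factor $e^{-\gamma}/2$.

Their experiments also point to the importance of an earlier step. The reranker receives at most twenty related queries from each source, and the choice of source strongly affects the results. They ask whether spending more time on selecting these queries would help.

We study a worst-case version of this question. The page length $n$ is small compared with the number $N$ of candidate related queries, so we can afford to treat a shortlist carefully but cannot compare all candidates with one another. How much of the optimal objective value can a shortlist preserve? Table I gives the answer up to a factor polynomial in $\gamma$.

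**Table I. Fraction of the Optimum That Can Be Guaranteed for All $n$, with $\gamma,\varepsilon>0$ Fixed**

| Resources | Fraction | Source |
|---|---|---|
| Greedy DynRR | at least $e^{-\gamma}/2$ | Raman et al. [2014] |
| $n^{O(1)}N$ similarity evaluations, then an $n^{O(n)}$ search | at least $\dfrac{(1-\varepsilon)e^{-\gamma/8}}{14(1+\gamma)^{3/2}}$ | Theorem 4.1 |
| $o(N^2)$ similarity evaluations for each $n$, unlimited time | at most $e^{-\gamma/8}+\varepsilon$ | Theorem 5.3 |
| Explicit snippets, time $f(n)\cdot\mathrm{poly}$, assuming randomized Gap-ETH | at most $e^{-\gamma/8}+\varepsilon$ | Theorem 5.4 |

The obstacle is coordination. A good ranking may depend on aspects whose snippets happen to avoid one another's terms, although each looks ordinary by itself. The geometry of cosine similarity limits the benefit of such coordination to about $1/8$, apart from a few exceptions per result. We construct instances in which almost every result needs this benefit in full.

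## 2. RELATED WORK

The objective of Raman et al. [2014] places maximal marginal relevance [Carbonell and Goldstein 1998] in an exponent. Exponential similarity discounts also appear in recent retrieval heuristics [Stouras et al. 2026]. We know of no better published guarantee for this objective, although a maximum-weight matching immediately gives $e^{-\gamma}$.

Shortlists for other diversity measures have been studied as coresets [Indyk et al. 2014]. Nearly lossless coresets are known, with size exponential in the doubling dimension [Ceccarello et al. 2020]. Ours has size independent of the dimension and is a lossy kernel in the sense of Lokshtanov et al. [2017]. Hardness results for diversification include those of Abboud et al. [2022], Addanki et al. [2022], and Fahrbach et al. [2024]. They concern different objectives and do not determine the exponent studied here.

Our algorithm combines sunflowers [Erdős and Rado 1960] with iterative updates like those used for enclosing balls [Bădoiu and Clarkson 2003]. Its analysis uses the counting argument behind the Johnson bound [1962].

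The closest precedents for our graph construction are the sparse incomparability lemma [Nešetřil and Rödl 1989] and the random induced subgraphs of Cartesian powers studied by Tomon [2026]. The first preserves a homomorphism, and the second preserves an induced embedding. We need both properties together with a bound on independent sets. We obtain them using weak regularity [Frieze and Kannan 1999] in the manner of dense model arguments [Reingold et al. 2008]. Our computational lower bound starts from a theorem of Chalermsook et al. [2017] and uses color coding [Alon et al. 1995].

*Relation to Raman et al. [2014].* We keep their objective and make the following contributions. (1) We give a shortlisting algorithm with exponent $1/8$ (Section 4). (2) We prove a lifting theorem for Hamming graphs (Section 5.1). (3) We derive an unconditional lower bound (Section 5.2) and a conditional one (Section 5.3) with the same exponent. The proofs are in Appendixes A–C.

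## 3. THE SHORTLISTING PROBLEM

An instance has a set $\mathcal D$ of documents, $N$ related queries or *aspects*, and a page length $2\le n\le\min(N,|\mathcal D|)$. Each aspect $a$ has a nonnegative unit vector $v_a$, the normalized term-frequency vector of its snippet. We treat these vectors as arbitrary inputs.

A *pair* $p=\{d,a\}$ consists of a document and an aspect, and we write $v_p=v_a$. In the notation of Raman et al., with issued query $q_0$, put

$$w(p)=R(d\mid q_0)\,R(d\mid a)\,e^{\beta\lambda\,\mathrm{Sim}(a,\mathrm{Snip}(q_0))},\qquad \gamma=\beta(1-\lambda).$$

A *ranking* is a sequence of at most $n$ disjoint pairs. Their objective is then

$$F(p_1,p_2,\ldots)=\sum_i w(p_i)e^{-\gamma s_i},\qquad s_i=\max_{j<i}\langle v_{p_i},v_{p_j}\rangle,\quad s_1=0. \tag{1}$$

We call $s_i$ the *overlap* of entry $i$. A short ranking can be extended to length $n$ without loss. Let $\mathrm{OPT}$ be the maximum of $F$, and let $\mathrm{OPT}(W)$ be its maximum over rankings drawn from a set $W$ of pairs.

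In the *similarity model*, an algorithm knows the weights and learns about the snippets only by evaluating similarities $\langle v_a,v_{a'}\rangle$ of its choice. DynRR works in this model, with at most $nN$ evaluations.

DynRR itself cannot attain exponent $1/8$. Let one aspect have a one-term snippet and weight 2 with every document. Let $n$ others have weight 1 and snippets consisting of that term and three private terms. DynRR obtains $2+(n-1)e^{-\gamma/2}$, while $\mathrm{OPT}\ge ne^{-\gamma/4}$.

## 4. SHORTLISTING FOR INTRINSIC DIVERSITY

### 4.1. Selecting Pairs via Sketches

We would like to discard a pair only when it has many substitutes that are at least as heavy. To find them, we give each pair $p$ a *sketch* $\mu_p$, a *residual* $r_p=v_p-\mu_p$, and a *tag* $t_p\subseteq p$. The sketch records what the pair shares with its substitutes. The tag records a document or aspect that they all use.

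For $0<\varepsilon<1$, set

$$\theta=\frac{\varepsilon}{14(1+\gamma)},\qquad \kappa=\frac{\theta^2}{2},\qquad T=\lceil n(4+2/\kappa)\rceil,\qquad B=\left\lceil\frac{2(4\kappa^{-2}+2)}{\varepsilon}\right\rceil .$$

**ALGORITHM 1: Shortlist**

Start with zero sketches and empty tags. Repeat the following for $B$ rounds, and return the set $W$ of all pairs ever kept.

1. Group together the pairs that have undergone the same sequence of updates. Pairs in a group have the same sketch and tag.
2. In each group, keep up to $T$ distinct pairs, one at a time. Each time, take the heaviest remaining $p$ such that $p\cap p'=t_p$ and $|\langle r_p,r_{p'}\rangle|\le\kappa$ for every $p'$ already kept from this group in this round. Stop early if there is none.
3. Let the *probes* be all current sketches and the residuals of all pairs kept in this round.
4. Update all pairs $p$ simultaneously.
   - If some probe $u$ has $|\langle r_p,u\rangle|>\kappa$, choose one and add $\frac{\kappa}{4}\operatorname{sign}(\langle r_p,u\rangle)\,u$ to $\mu_p$.
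   - Otherwise, if some element of $p\setminus t_p$ belongs to a pair kept in this round, add one such element to $t_p$.
   - Otherwise, leave $p$ unchanged and call it *quiet* in this round.

**THEOREM 4.1.** *Fix $\gamma\ge0$ and $0<\varepsilon<1$. Algorithm 1 uses $n^{O(1)}N$ similarity evaluations and $n^{O(1)}N|\mathcal D|$ arithmetic operations. It returns a set $W$ of $n^{O(1)}$ pairs with*

$$\mathrm{OPT}(W)\ \ge\ (1-\varepsilon)\max\left\{e^{-\gamma/2},\ \frac{e^{-\gamma/8}}{14(1+\gamma)^{3/2}}\right\}\mathrm{OPT}.$$

*The implied constants depend only on $\gamma$ and $\varepsilon$.*

Appendix A gives the proof. Exhaustive search finds the best ranking in $W$ in $n^{O(n)}$ further steps. For $\varepsilon<1/2$, the guarantee exceeds $e^{-\gamma}/2$ at every $\gamma$.

### 4.2. Where Does the Exponent Come From?

Informally, replacing an optimal vector $\mu+r$ by a substitute preserves the sketch $\mu$ but loses any helpful correlation carried by $r$. The sketch is the midpoint of $\mu+r$ and its reflection $\mu-r$, which is nearly a unit vector when the pair is quiet.

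Suppose the optimal aspects have pairwise similarity $s$. A unit vector can have similarity much above $\sqrt s$ with only a few of them. For most pairs, substitution therefore raises the similarity to at most about $(s+\sqrt s)/2$. The increase $(\sqrt s-s)/2$ is largest at $s=1/4$, where the similarity becomes $3/8$.

## 5. LIMITS OF SHORTLISTING

### 5.1. Constructing Hard Instances

To match this calculation, we need instances in which similarity $1/4$ is possible throughout, yet an algorithm cannot avoid similarity $3/8$ even within a small fraction of the page.

Call two words of $[q]^m$ *adjacent* if they differ in exactly one coordinate. A set of words is *independent* if no two are adjacent. Write $\alpha(G)$ for the independence number of a graph $G$.

**THEOREM 5.1.** *For every graph $G$ on $k$ vertices and every $\varepsilon>0$, there are $q$, $m$, a nonempty $X\subseteq[q]^m$, and a map $\pi:X\to V(G)$ such that*

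1. *adjacent words are mapped to adjacent vertices, and*
2. *every independent subset of $X$ has at most $(\alpha(G)/k+\varepsilon)|X|$ words.*

Appendix B gives the proof. For sign vectors $\zeta,\zeta'$ on a common finite index set, let $\operatorname{cor}(\zeta,\zeta')$ be the average of their coordinatewise product. A *$\delta$-frame* is a nonempty $X\subseteq[q]^m$ with sign vectors $(\xi_x)_{x\in X}$ such that independent subsets have at most $\delta|X|$ words and

$$\operatorname{cor}(\xi_x,\xi_{x'})\le-1+2\delta\quad\text{whenever $x,x'$ are adjacent.}$$

**COROLLARY 5.2.** *A $\delta$-frame exists for every $0<\delta<1$.*

PROOF. Join two vectors of $\{\pm1\}^b$ if they agree in at most $\delta b$ positions. An independent set of this graph has Hamming diameter below $(1-\delta)b$. By Kleitman's theorem [1966], a set of diameter at most $2t<b$ has at most $\sum_{i\le t}\binom bi$ members. The independence number is therefore $o(2^b)$. Apply Theorem 5.1 for large $b$ and take $\xi=\pi$. ∎

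We turn a set $X\subseteq[q]^m$ into instances as follows. There are $n=|X|$ documents, and all weights equal 1. Each aspect has a *site* $x\in X$ and a sign vector $\zeta\in\{\pm1\}^Y$, for a common finite set $Y$. Its snippet contains, once each, the terms

$$(J,\ x|_J,\ y,\ e),\qquad J\subseteq[m],\quad y\in Y,\quad e\in\{0,\zeta(y)\}.$$

Two sites at Hamming distance $\operatorname{dist}(x,x')$ agree on a $2^{-\operatorname{dist}(x,x')}$ fraction of the sets $J$. The cosine similarity of two aspects is thus

$$2^{-\operatorname{dist}(x,x')}\cdot\frac{3+\operatorname{cor}(\zeta,\zeta')}{4}. \tag{2}$$

This is at least $1/2$ at equal sites and at most $1/4$ at distance two or more. At adjacent sites it is $3/8$ for uncorrelated signs and $1/4$ for opposite signs.

### 5.2. Do More Similarity Evaluations Help?

We hide one aspect with signs $\xi_x$ at each site $x$, among many decoys with uncorrelated signs. A hidden aspect reveals itself only when compared with another hidden aspect.

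**THEOREM 5.3.** *For all $\gamma,\varepsilon>0$, there are $n$ and $c>0$ with the following property. For every sufficiently large multiple $N$ of $n$, every randomized algorithm in the similarity model that makes at most $cN^2$ evaluations has expected value at most $(e^{-\gamma/8}+\varepsilon)\mathrm{OPT}$ on some instance with $N$ aspects and page length $n$. The instance has unit weights and 0/1 term frequencies.*

The bound also applies to any shortlist of $o(N)$ aspects chosen with $o(N^2)$ evaluations, since all similarities within that shortlist can then be evaluated.

### 5.3. Does Reading the Snippets Help?

An algorithm could inspect the term vectors, compare all pairs, or solve a semidefinite program. Under a standard hypothesis, none of this improves the exponent. The randomized Gap Exponential Time Hypothesis (Gap-ETH) states that, for some $c,c'>0$, no bounded-error $O(2^{ct})$-time algorithm distinguishes satisfiable 3-CNF formulas with $t$ variables and $O(t)$ clauses from those in which every assignment violates a $c'$ fraction of the clauses.

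**THEOREM 5.4.** *Fix $\gamma,\varepsilon>0$ and assume randomized Gap-ETH. For no function $f$ is there an algorithm that, given an instance $I$ with explicit term vectors, runs in time $f(n)|I|^{O(1)}$ and returns a ranking of value at least $(e^{-\gamma/8}+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. This holds even for unit weights and 0/1 term frequencies.*

In particular, the barrier applies to every polynomial-time procedure whose shortlist size is bounded by a function of $n$. Appendix C proves both theorems.

## 6. LIMITATIONS AND FUTURE WORK

Our bounds agree in the exponent but differ by a factor $O((1+\gamma)^{3/2})$. The degree of the polynomial in Theorem 4.1 is very large, so Algorithm 1 is not a practical recommendation as it stands. It would be useful to know whether near-linear shortlists can attain exponent $1/8$.

The page lengths in the lower bounds are large constants depending on $\gamma$ and $\varepsilon$. Some such dependence is necessary, since the heaviest pair alone achieves $\mathrm{OPT}/n$. The best factor for a specified length such as $n=10$ remains open. Finally, our results concern objective (1) and make no claim about measured user satisfaction.

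## 7. CONCLUSIONS

A polynomial-size shortlist, found with a number of similarity evaluations linear in the pool size, reduces the exponent in the guarantee for intrinsic-diversity reranking from $1$ to $1/8$. Going further requires quadratically many evaluations. Under randomized Gap-ETH, it is also impossible with full access to the snippets in time that is polynomial apart from an arbitrary dependence on the page length.

## APPENDIXES

## A. PROOF OF THEOREM 4.1

We first bound the number of entries of a ranking to which one vector can be unusually similar.

**LEMMA A.1.** *Let a ranking have vectors $v_i$ and overlaps $s_i$. If $\|z\|\le1$ and $\delta>0$, then at most $K=\delta^{-1}+\pi\delta^{-3/2}$ indices satisfy $\langle v_i,z\rangle>s_i+\frac14+2\delta$.*

PROOF. For an integer $\ell\ge0$, suppose $k$ of these indices have $\ell\delta\le s_i<(\ell+1)\delta$. Put $y=\ell\delta+\frac14+2\delta$. The corresponding vectors have inner product above $y$ with $z$, and at most $y-\frac14-\delta$ with one another. Their sum therefore satisfies

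$$k^2y^2\le\Big\|\sum v_i\Big\|^2\le k+k^2\left(y-\tfrac14-\delta\right).$$

Thus $k\le((y-\frac12)^2+\delta)^{-1}$. This function of $y$ is unimodal, with maximum $\delta^{-1}$ and integral $\pi\delta^{-1/2}$. Its sum over a progression of step $\delta$ is at most $K$. ∎

*Size and cost.* If a round has $g$ groups, the next has at most $g(1+2(g+gT)+2gT)\le7Tg^2$. Hence $|W|\le B(7T)^{2^B}=n^{O(1)}$. Every sketch and probe is a linear combination of vectors of kept pairs. All required inner products can therefore be computed from the at most $N|W|$ similarities involving a kept aspect. Step 2 takes $T$ passes through the pairs, and the operation bound follows. The analysis only needs $\|v_a\|\le1$, so explicit vectors may be rounded down to rational ones at an arbitrarily small loss.

*Finding a good round.* As long as residuals have norm at most 1, probes have norm at most 2. A sketch update then decreases $\|r_p\|^2$ by at least $\kappa^2/2-\kappa^2/4=\kappa^2/4$. By induction these norm bounds always hold, and each pair is updated at most $4\kappa^{-2}+2$ times.

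Let $o_1,\ldots,o_n$ be an optimal ranking, with vectors $v_i$ and overlaps $s_i$. By averaging over the $B$ rounds, there is one in which the set $I$ of indices of quiet optimal pairs satisfies

$$\sum_{i\in I}w(o_i)e^{-\gamma s_i}\ge(1-\varepsilon/2)\,\mathrm{OPT}. \tag{3}$$

From now on, all notation refers to this round, before its updates. Write $\mu_i,r_i,t_i$ for the sketch, residual, and tag of $o_i$.

*Choosing substitutes.* We choose disjoint kept pairs $p_i$, for $i\in I$, such that $p_i$ is in the group of $o_i$, $w(p_i)\ge w(o_i)$, and

$$|\langle r_{p_i},r_{p_j}\rangle|\le\theta,\qquad|\langle r_{p_i},\mu_j\rangle|\le2\theta\qquad(i\ne j). \tag{4}$$

We also keep $p_i$ disjoint from every $o_j$ with $j\ne i$.

First set $p_i=o_i$ whenever $o_i$ was kept. These choices satisfy (4), because the pairs are quiet and $\kappa\le\theta$. Treat the other $i\in I$ one at a time. Since $o_i$ is quiet, it was eligible throughout Step 2. Its group therefore has $T$ kept pairs, all at least as heavy as $o_i$.

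These $T$ candidates are disjoint outside $t_i$. Moreover, $t_i\subseteq o_i$ avoids the other optimal pairs and the substitutes chosen so far. Disjointness thus excludes at most $4(n-1)$ candidates.

Next, suppose $k\ge1$ candidate residuals $r$ satisfy $|\langle r,u\rangle|>\theta\|u\|$ for a given vector $u$. Summing them with suitable signs gives $k^2\theta^2<k+k^2\kappa$, so $k<1/\kappa$. Apply this to the other sketches $\mu_j$ and to the residuals of the substitutes chosen so far. Condition (4) excludes at most $2(n-1)/\kappa$ further candidates. By the choice of $T$, a candidate remains.

*Bounding the overlaps.* Quietness gives $|\langle r_i,\mu_j\rangle|\le\kappa$ for all $i,j\in I$. In particular,

$$\|\mu_j-r_j\|^2=\|v_j\|^2-4\langle\mu_j,r_j\rangle\le1+4\kappa.$$

So $z_j=(\mu_j-r_j)/(1+2\kappa)$ has norm at most 1, and $\mu_j=\frac12(v_j+z_j)+\kappa z_j$. For $j<i$ in $I$, we obtain from (4)

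$$\langle v_{p_i},v_{p_j}\rangle\le\langle\mu_i,\mu_j\rangle+5\theta\le\langle v_i,\mu_j\rangle+6\theta\le\frac{s_i+\langle v_i,z_j\rangle}{2}+7\theta. \tag{5}$$

If we rank all substitutes in their original order, $p_i$ has overlap at most $s_i+\frac12+7\theta$. Since $e^{-7\gamma\theta}\ge1-\varepsilon/2$, inequality (3) gives the factor $(1-\varepsilon)e^{-\gamma/2}$.

For the other factor, put $\delta=1/(1+\gamma)$. Join indices $j<i$ in $I$ when $\langle v_i,z_j\rangle>s_i+\frac14+2\delta$. By Lemma A.1, each index has at most $K$ later neighbors. Coloring from last to first therefore uses at most $K+1\le(2+\pi)(1+\gamma)^{3/2}$ colors.

Retain the color class with the largest share of (3), in its original order. By (5), each retained $p_i$ has overlap at most $s_i+\frac18+\delta+7\theta$. Since $e^{\gamma\delta}(2+\pi)\le e(2+\pi)<14$, the second factor follows. ∎

## B. PROOF OF THEOREM 5.1

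Let $V(G)=[k]$. We represent each vertex by a random collection of points, each attached to many points representing its earlier neighbors. We show that unintended adjacencies are rare, and that an independent set of points yields a distribution on independent sets of $G$. Notation in this appendix is separate from that of Appendix A.

### B.1. Parameters and a Counting Lemma

Choose constants in the following order:

1. a small $\theta\in(0,1/2)$;
2. an integer $T$ with $(3/(\theta T))^\theta\le1/8$, and $D=T^4$;
3. a large integer $m>kD$;
4. a small $\eta>0$ with $1/\eta$ an integer.

Then let $q\to\infty$ through multiples of $1/\eta$. Put $\Omega=[q]^m$ and $M=\eta q^{m-1}$. Implied constants depend only on $k$ and these four choices. A quantity is *moderate* if its absolute value is at most $(\log q)^{O(1)}$, and *negligible* if it is at most $q^{-1/2}(\log q)^{O(1)}$.

Write $\mathbb E$ for the uniform average over $\Omega$, and $\mathbb E_c$ for averaging over coordinate $c$. A *$c$-line* is obtained by fixing all coordinates except $c$. The word $x^{c\to a}$ is $x$ with coordinate $c$ set to $a$. A function *ignores* $c$ if it does not depend on that coordinate.

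A *cell* is a set $\bigcap_{c<c'}B_{cc'}$, where membership in $B_{cc'}$ ignores both $c$ and $c'$. Cells are closed under intersection, and there are at most $2^{m^2q^{m-2}}$ of them. Define

$$\|f\|_\square=\max_{B\text{ a cell}}|\mathbb E[f1_B]|.$$

A function is *simple* if it is a linear combination of cell indicators whose coefficients have absolute sum $O(1)$. Sums and products of boundedly many simple functions are simple. If $g$ is simple, then so is $\mathbb E_cg$, because $x\mapsto1_B(x^{c\to a})$ is a cell indicator.

**LEMMA B.1.** *Suppose $\|f\|_\square$ is negligible. Let $h$ be the product of a simple function and $O(1)$ moderate functions, each of which ignores some coordinate other than $c$. Then $\mathbb E[(\mathbb E_cf)h]$ is negligible.*

PROOF. By linearity, we may take the simple function to be a cell indicator. This is itself a product of functions that each ignore a coordinate other than $c$. Split every factor into positive and negative parts, scale these into $[0,1]$, and write them as averages of level-set indicators. At the cost of a moderate factor, we may thus assume that all factors are indicators. Now

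$$\mathbb E[(\mathbb E_cf)h]=\frac1q\sum_{a\in[q]}\mathbb E\big[f(x)h(x^{c\to a})\big].$$

Each factor of $h(x^{c\to a})$ ignores $c$ and one further coordinate, so their product is a cell indicator. ∎

### B.2. The Construction

For $v=1,\ldots,k$, we build a set $S_v$ of $M$ *points*, each with a *location* in $\Omega$. Distinct points may initially share a location. For $A\subseteq S_v$, let $\sigma_A(x)$ be $q^m/M$ times the number of points of $A$ at $x$. Put $\sigma_v=\sigma_{S_v}$ and $\nu_{v,c}=\mathbb E_c\sigma_v$. Thus $\eta\nu_{v,c}(x)$ counts the points of $S_v$ on the $c$-line through $x$.

The *slots* of $v$ are the pairs $(u,r)$, where $u<v$ is a neighbor of $v$ and $r\in[D]$. A *placement* consists of:

- a location $x\in\Omega$;
- an injection $\iota$ from the slots into $[m]$;
- for each slot $(u,r)$, a *parent* in $S_u$ on the $\iota(u,r)$-line through $x$.

We form $S_v$ by drawing $M$ independent uniform placements. The probability of $(x,\iota)$ is proportional to

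$$\rho_\iota(x)=\prod_{(u,r)}\nu_{u,\iota(u,r)}(x).$$

A *clash* is a coordinate $c$ together with two distinct points on a common $c$-line, unless one is the other's parent in a slot assigned to $c$.

We show by induction that the sets can be chosen to satisfy the following properties.

- **(P1)** $\|\sigma_v-1\|_\square$ is negligible, and every $\nu_{v,c}$ is moderate.
- **(P2)** For every earlier neighbor $u$ of $v$ and every $A\subseteq S_u$, at most $\theta M$ points of $S_v$ lie in $R_A$ and have no parent in $A$.
- **(P3)** Adding $S_v$ creates at most $\theta M$ clashes.

We now define the region $R_A$, for $A\subseteq S_u$ where $S_u$ satisfies (P1). Given a partition of $\Omega$ into cells, let $g$ equal, on each part, the fraction of the points of $S_u$ there that belong to $A$. Set $g=0$ on parts containing no points of $S_u$.

Start with the trivial partition. Whenever a cell $B=\bigcap B_{cc'}$ has $|\mathbb E[(\sigma_A-g\sigma_u)1_B]|>1/D$, refine the partition by all the sets $B_{cc'}$. The parts remain cells. By Cauchy–Schwarz and orthogonality of conditional expectations, the mean of $g^2$ over $S_u$ increases by more than $D^{-2}$. The process therefore stops within $D^2$ steps, with $O(1)$ parts. The final $g$ is simple, and (P1) gives

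$$\|\sigma_A-g\|_\square\le1/D+o(1). \tag{6}$$

Set $R_A=\{g\ge\theta\}$. Its indicator is simple, and at most $\theta M$ points of $A$ lie outside it. All these estimates are uniform in $A$.

### B.3. The Inductive Step

Fix $S_1,\ldots,S_{v-1}$ satisfying (P1)–(P3). Lemma B.1 allows us to replace a factor $\nu_{u,c}$ in an average by 1, with negligible error, whenever the other factors are simple or are moderate and ignore other coordinates. We call this *removing* the factor.

*Property (P1).* Since $\iota$ is injective, we can remove the factors of $\rho_\iota$ one at a time. Hence $\|\rho_\iota-1\|_\square$ is negligible. In particular, placements exist and the sampled $\iota$ is uniform up to negligible error. The density $\rho$ of the sampled location is moderate, and $\|\rho-1\|_\square$ is negligible.

By Hoeffding's inequality, the probability that $\|\sigma_v-\rho\|_\square>q^{-1/2}\log q$ is at most

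$$2^{m^2q^{m-2}}\cdot2\exp(-2\eta q^{m-2}\log^2q)=o(1).$$

The number of new points on any line is binomial with moderate mean. A Chernoff bound over the $mq^{m-1}$ lines shows that all these counts are moderate with probability $1-o(1)$. Thus (P1) holds with probability $1-o(1)$.

*Property (P2).* Fix $u$, $A$, and the associated $g$. Condition on $\iota$, and write $\operatorname{Ex}$ for expectation over one placement. Put $c_r=\iota(u,r)$ and

$$e_r=1[\text{the parent in slot }(u,r)\text{ is in }A]-\mathbb E_{c_r}g(x).$$

The function $f_c=\mathbb E_c\sigma_A-\nu_{u,c}\mathbb E_cg$ is moderate and ignores $c$. It satisfies $f_{c_r}(x)=\nu_{u,c_r}(x)\operatorname{Ex}[e_r\mid x]$ at every possible location $x$.

Take $r\ne r'$, and write $c=c_r$ and $c'=c_{r'}$. The parents are independent given $x$. Removing the factors for the other slots gives

$$\operatorname{Ex}[e_re_{r'}]=\mathbb E[f_cf_{c'}]+o(1).$$

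We have $f_c=\mathbb E_c(\sigma_A-g)-(\nu_{u,c}-1)\mathbb E_cg$, and $\mathbb E_cg$ is simple. By Lemma B.1 we may drop the second term, first for $c$ and then for $c'$. Since $\mathbb E_c$ and $\mathbb E_{c'}$ are commuting orthogonal projections,

$$\operatorname{Ex}[e_re_{r'}]=\mathbb E[h^2]+o(1),\qquad h=\mathbb E_c\mathbb E_{c'}(\sigma_A-g).$$

The sets $\{h>0\}$ and $\{h<0\}$ ignore $c$ and $c'$, so they are cells. By (6), $\mathbb E|h|\le2/D+o(1)$. In the same way, $h_0=\mathbb E_c\mathbb E_{c'}(\sigma_u-1)$ has negligible mean absolute value. Since $h$ is moderate and $|h|\le1+|h_0|$, it follows that $\mathbb E[h^2]\le2/D+o(1)$.

Let $\phi$ be the fraction of the $D$ slots $(u,r)$ whose parent is in $A$, and put $\psi=\frac1D\sum_r\mathbb E_{c_r}g$. As $|e_r|\le1$, we have shown that

$$\operatorname{Ex}[(\phi-\psi(x))^2]\le3/D+o(1). \tag{7}$$

The function $g(1-\psi)^T$ is simple, so its mean at the sampled location is within $o(1)$ of its uniform mean. By convexity, the uniform mean is at most

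$$\frac1D\sum_r\mathbb E\big[g(1-\mathbb E_{c_r}g)^T\big]=\frac1D\sum_r\mathbb E\big[(\mathbb E_{c_r}g)(1-\mathbb E_{c_r}g)^T\big]\le\frac1T.$$

Also, $1[\phi=0]\le(1-\phi)^T\le(1-\psi)^T+T|\phi-\psi|$. Combining these bounds with (7) and $D=T^4$ gives, for large $q$,

$$\operatorname{Ex}\big[g(x)1[\phi=0]\big]\le\frac{1+\sqrt3}{T}+o(1)\le\frac3T.$$

This holds for every $\iota$. A new point therefore lies in $R_A$ without a parent in $A$ with probability at most $3/(\theta T)$. The probability that more than $\theta M$ new points do so is at most

$$2^M\big(3/(\theta T)\big)^{\theta M}\le4^{-M}.$$

There are at most $k2^M$ choices of $(u,A)$, so (P2) holds with probability $1-o(1)$.

*Property (P3).* For $u,u'<v$, let $MP_c(u,u')$ count the ordered pairs of distinct points in $S_u\times S_{u'}$ on a common $c$-line. Each such pair is a parent relation or a clash. Hence

$$\sum_cP_c(u,u')\le D+2,\qquad\eta\,\mathbb E[\nu_{u,c}\nu_{u',c}]=P_c(u,u')+1[u=u'], \tag{8}$$

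where the identity follows by counting pairs on each line.

Consider the clashes in direction $c$ between one new point and $S_u$. Condition on $\iota$ and remove the factors in other directions. If $\iota$ does not use $c$, the expected number is $\eta+o(1)$. If $c=\iota(u',r)$, it is $P_c(u,u')+o(1)$ by (8), because the parent itself is excluded. Each slot is assigned to $c$ with probability $1/m+o(1)$. The expected number of clashes between new and old points is therefore at most

$$Mk\left(m\eta+\frac{kD(D+2)}m+o(1)\right). \tag{9}$$

Two new points with injections $\iota,\iota'$ share a $c$-line with probability

$$(1+o(1))\,q^{1-m}\,\mathbb E[\rho_\iota\,\mathbb E_c\rho_{\iota'}].$$

Remove the factors of $\rho_\iota$ in directions other than $c$. What remains of $\rho_\iota$ ignores $c$, so we may drop $\mathbb E_c$ and do the same for $\rho_{\iota'}$. The resulting average is 1 unless both injections use $c$, in which case it is at most $(D+3)/\eta$ by (8). Since $Mq^{1-m}=\eta$, the expected number of clashes among new points is at most

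$$M\left(m\eta+\frac{(kD)^2(D+3)}m+o(1)\right). \tag{10}$$

Take $m$ large and then $\eta$ small, so that (9) and (10) sum to at most $\theta M/2$ for large $q$. By Markov's inequality, (P3) holds with probability at least $1/2$. Some choice of $S_v$ therefore satisfies all three properties.

### B.4. Bounding Independent Sets

Delete every point involved in a clash. At least $(1-2\theta)kM$ points survive. Two points at the same location share a line in all $m>kD$ directions and hence clash, so the survivors have distinct locations. Let $X$ be the set of these locations, and let $\pi$ map survivors from $S_v$ to $v$. Two words of $X$ are adjacent exactly when one is a parent of the other. This proves the first assertion.

Let $A\subseteq X$ be independent, and put

$$A_v=A\cap S_v,\qquad U_v=R_{A_v}\setminus\bigcup_{u<v,\ uv\in E(G)}R_{A_u}.$$

No point of $A_v$ has a parent in $A$. By the definition of $R_{A_v}$ and (P2), all but $k\theta M$ points of $A_v$ lie in $U_v$. The indicator of $U_v$ is simple, so (P1) gives

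$$|A_v|\le M\big(\mathbb E1_{U_v}+k\theta+o(1)\big).$$

For every $x\in\Omega$, the set $\{v:x\in U_v\}$ is independent in $G$. Summing over $v$, we conclude that

$$\frac{|A|}{|X|}\le\frac{\alpha(G)+k^2\theta+o(1)}{(1-2\theta)k}.$$

For small $\theta$ and large $q$, this is at most $\alpha(G)/k+\varepsilon$. ∎

## C. PROOFS OF THE LOWER BOUNDS

### C.1. Proof of Theorem 5.3

Take a $\delta$-frame $X$ with $\xi_x\in\{\pm1\}^b$. Put $n=|X|$ and $c=\delta/n^2$. Place $t=N/n\ge n/\delta$ aspects at each site. Independently at each site, choose one uniformly to be *planted*, and call the others *decoys*.

Use the index set $Y=[b]\times\{\pm1\}^N$. At $(i,\sigma)\in Y$, the planted aspect at $x$ has sign $\xi_x(i)$, and a decoy $a$ has sign $\sigma_a$. Distinct aspects then have correlation zero unless both are planted. By (2), the planted aspects have pairwise similarity at most $(1+\delta)/4$. Thus, for every planting,

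$$\mathrm{OPT}\ge ne^{-\gamma(1+\delta)/4}.$$

Fix the algorithm's random choices, and consider its run on the instance in which every aspect is a decoy. This reference run is independent of the planting. It compares two distinct planted aspects with probability at most $cN^2/t^2=\delta$. Its output contains a planted aspect with probability at most $n/t\le\delta$. If neither event occurs, the actual run coincides with the reference run and returns only decoys.

In a ranking of decoys, the entries with overlap below $3/8$ have distinct, nonadjacent sites, by (2). There are at most $\delta n$ such entries. Averaged over the planting and the algorithm's choices, the value is therefore at most $n(e^{-3\gamma/8}+3\delta)$. For some planting, the expected ratio is at most

$$e^{\gamma(1+\delta)/4}\big(e^{-3\gamma/8}+3\delta\big),$$

which tends to $e^{-\gamma/8}$ as $\delta\to0$. ∎

### C.2. Proof of Theorem 5.4

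We use the following result of Chalermsook et al. [2017, Theorem 5.12 of the arXiv version]. Under randomized Gap-ETH, there are constants $c_0,r_0>0$ such that, for all integers $r\ge r_0$ and $k\ge2r$, no bounded-error algorithm running in time $O_{k,r}(|V|^{c_0\sqrt r})$ distinguishes graphs $(V,E)$ containing a $k$-clique from graphs with no $K_{r,r}$ subgraph.

A *$t$-star* in a frame is a word, its *center*, together with $t$ adjacent words, its *leaves*.

**LEMMA C.1.** *For all $\delta,\delta'\in(0,1)$ and positive integers $L,t$, there are $\delta$-frames $X_1,\ldots,X_L$ such that every subset of $\prod_\ell X_\ell$ of density at least $\delta'$ contains a product of $t$-stars.*

PROOF. For $L=1$, take a $\delta''$-frame with $\delta''<\min(\delta,\delta'/t)$. A subset without a $t$-star has maximum degree below $t$. It is therefore $t$-colorable and has density below $\delta'$.

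For $L>1$, choose the first $L-1$ frames for density $\delta'/2$, and let $P$ be the number of products of $t$-stars in them. Choose $X_L$ by the first case for density $\delta'/(2P)$. Given a set of density at least $\delta'$, at least a $\delta'/2$ fraction of the words of $X_L$ have slices of density at least $\delta'/2$. Some product of stars thus lies in the slices of at least a $\delta'/(2P)$ fraction of $X_L$. These words contain a $t$-star. ∎

*Parameters.* Choose $\delta<1/2$, with $1/\delta$ an integer, so small that

$$e^{-\gamma(3-\delta)/8}+\delta<(e^{-\gamma/8}+\varepsilon)\,e^{-\gamma(1/4+\delta)}. \tag{11}$$

Choose an integer $C$ with $(1-\delta)^C\le\delta$, and put $L=2C+2$. These constants do not depend on $r$.

Given $r$, choose $t\ge r$ so that every subset of $[t]^2$ of density at least $L^{-2}$ contains a product of two $r$-sets. Such a $t$ exists because a set without this product has $O_r(t^{2-1/r})$ elements [Kővári et al. 1954]. Take the frames of Lemma C.1 with $\delta'=\delta$.

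Concatenate words to regard $X=\prod_\ell X_\ell$ as a subset of a Hamming space. Let $\xi_x\in\{\pm1\}^b$ be the tensor product of the sign vectors of $x_1,\ldots,x_L$. Correlations multiply, so adjacent sites still have $\operatorname{cor}(\xi_x,\xi_{x'})\le-1+2\delta$. Put $n=|X|$ and $k=\sum_\ell|X_\ell|\ge2r$.

*Reduction.* Given a graph $(V,E)$, color its vertices independently and uniformly with the $k$ elements of the disjoint union of the $X_\ell$. Create an aspect $(x,\varphi)$ at site $x$ for every clique $\varphi=(\varphi_1,\ldots,\varphi_L)$ in which $\varphi_\ell$ has color $x_\ell$. Discard the coloring if there are fewer than $n$ aspects.

Identify $V$ with a subset of $\mathbb F_2^h$, where $h=\lceil\log_2|V|\rceil$. Let $Y=[b]\times([1/\delta]\times\mathbb F_2^h)^L$. At the index $(i,(e_\ell,y_\ell)_{\ell\le L})$, the aspect $(x,\varphi)$ has sign

$$\xi_x(i)\prod_{\ell:\,e_\ell=1}(-1)^{y_\ell\cdot\varphi_\ell}.$$

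Two aspects $(x,\varphi)$ and $(x',\varphi')$ then have correlation

$$\operatorname{cor}(\xi_x,\xi_{x'})\,(1-\delta)^{|\{\ell:\ \varphi_\ell\ne\varphi'_\ell\}|}. \tag{12}$$

The instance of Section 5.1 has size $O_r(|V|^{2L+1})$. Call an entry of a ranking *cheap* if its overlap is below $(3-\delta)/8$.

*Graphs with a $k$-clique.* With probability at least $k!/k^k$, some $k$-clique receives all $k$ colors. It then supplies one aspect at every site. At adjacent sites these aspects differ in one vertex, so their correlation is at most $-1+3\delta$ by (12). Hence (2) gives $\mathrm{OPT}\ge ne^{-\gamma(1/4+\delta)}$. By (11), any ranking of value at least $(e^{-\gamma/8}+\varepsilon)\mathrm{OPT}$ has at least $\delta n$ cheap entries.

*Graphs without $K_{r,r}$.* Suppose that a ranking has at least $\delta n$ cheap entries. Their sites are distinct, so we may write $\varphi(x)$ for the clique of the cheap entry at $x$. By (2), cheap entries at adjacent sites have correlation below $-\delta$. By (12), their cliques differ in fewer than $C$ positions.

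The cheap sites contain a product of $t$-stars, with centers $z_\ell$ and leaf sets $B_\ell$. For $x\in\prod_\ell B_\ell$, let $x^{(j)}$ be $x$ with $x_j$ replaced by $z_j$. For $j\ne\ell$, draw an arc $j\to\ell$ if $\varphi_\ell(x)\ne\varphi_\ell(x^{(j)})$. There are at most $LC<\binom L2$ arcs, so some pair $\{j,\ell\}$ has no arc in either direction. For that pair,

$$\varphi_j(x)=\varphi_j(x^{(\ell)}),\qquad\varphi_\ell(x)=\varphi_\ell(x^{(j)}). \tag{13}$$

By averaging, we can fix $\{j,\ell\}$ and all other components of $x$ so that (13) holds for at least an $L^{-2}$ fraction of $(x_j,x_\ell)\in B_j\times B_\ell$. It then holds throughout a product of two $r$-sets.

The vertex $\varphi_j(x^{(\ell)})$ now depends only on $x_j$, and $\varphi_\ell(x^{(j)})$ depends only on $x_\ell$. Whenever (13) holds, these vertices are adjacent, because both lie in the clique $\varphi(x)$. The resulting $2r$ vertices have distinct colors, so they form a $K_{r,r}$. This is a contradiction.

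*Running time.* Suppose the algorithm excluded by the theorem exists. Run it on $O_k(1)$ independent colorings, and accept if some output has at least $\delta n$ cheap entries. This distinguishes the two kinds of graphs with bounded error in time $O_r(|V|^{c_1})$. The exponent $c_1$ depends on $L$ and the algorithm, but not on $r$. Choosing $r\ge r_0$ with $c_0\sqrt r>c_1$ contradicts the cited theorem. ∎
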